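# Displacement Moments and One-Time Markov Stability for Brownian Interpolants

Claude

*Autonomous unpublished manuscript*

## Abstract

A Brownian stochastic interpolant is Markov as soon as its source-conditioned and current-state drifts agree at one interior time (Han, 2026). We determine the stability of this test, assuming only a $p$th displacement moment, $p\ge2$. Suppose the mean-square gap between the drifts is at most $\eta$ at a test time $t_*$. In fixed dimension, the worst-case gap at any other time and the worst-case information lost by Markov projection both have exact order $(\log1/\eta)^{1-p/2}$. Uniformly in dimension there are three regimes, determined by the interval with endpoints $t_*$ and $1-t_*$. The worst-case gap has order $(\log1/\eta)^{1-p/2}$ before this interval, is infinite on it except at $t_*$, and has order $(\log\log1/\eta)^{1-p/2}$ after it. For horizons reaching the midpoint, a small gap controls the projection loss uniformly in dimension if and only if $t_*=1/2$ and $p\ge3$. The endpoints may be singular and nonintegrable.

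## 1 Introduction

A sampler trained on paired endpoints can be given the current state alone, or the state together with its source. At time $t$, the optimal regression losses for these two inputs differ by an amount $\Delta(t)$, which we call the *source gap*. Han (2026) proved that this function is rigid for Brownian interpolants: if it vanishes at one interior time, it vanishes at all times and the interpolant is Markov. Only a second moment of the displacement $X_1-X_0$ is needed. Han notes that the proof, which rests on injectivity of a Gaussian transform, does not treat small positive gaps.

We ask how much a small gap at one time certifies, and at which time it should be measured. In fixed dimension, all test times give the same order. We prove an explicit bound in terms of the displacement tail and show that it is sharp on every moment class. It turns a one-time gap into a joint-law guarantee for the current-state Euler sampler.

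In high dimension the test time matters. A test controls only the times at which the bridge has strictly less noise. It controls the earlier of these times at a logarithmic rate and the later ones at a doubly logarithmic rate, and both rates are sharp. The midpoint is therefore the only test time that controls every other time. Even there, controlling the total information loss requires a third displacement moment.

### 1.1 Related work

The characterization of Markov bridge mixtures by endpoint factorization is classical (Léonard et al., 2014). De Bortoli et al. (2023) introduced source augmentation and showed, under regularity assumptions, that bridge matching preserves a coupling exactly when it is a Schrödinger bridge. Shi et al. (2023) express the relative entropy to the Markov projection as an integrated drift gap. Gentiloni Silveri et al. (2025) prove contraction estimates for that projection under log-concavity conditions and a long horizon. The closest result is Han's exact one-time criterion. We know of no earlier bound on $\Delta(t)$ in terms of a positive $\Delta(t_*)$.

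Logarithmic rates are familiar from Gaussian deconvolution in fixed dimension (Fan, 1991). Recent comparison inequalities for Gaussian mixtures relate different divergences at one noise level (Lee and Ma, 2026; Chen and Wu, 2026). Here the noise level changes with time, and so does the set of sources that can be confused.

Several of our tools are established. Splitting one Gaussian observation into two is standard in aggregation (Nemirovski, 2000), and the decoding threshold of orthogonal signals is classical. The doubly logarithmic example adapts ideas from bounded indistinguishability (Bogdanov et al., 2016), with the square interpolation nodes used for the dual polynomial of OR (Špalek, 2008).

**Table 1.** Worst-case consequences of $\Delta(t_*)\le\eta$ under a $p$th displacement moment bound. Here $t\ne t_*$, $t_-=\min(t_*,1-t_*)$, $t_+=1-t_-$, and $\mathcal L_T$ is the projection loss up to time $T$.

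| Result | Dimension | Quantity | Worst case |
|---|---|---|---|
| Han (2026), $\eta=0$ | any | $\Delta(t)$, $\mathcal L_T$ | $0$ |
| Theorem 3.1 | fixed | $\Delta(t)$, $\mathcal L_T$ | $\asymp(\log1/\eta)^{1-p/2}$ |
| Theorem 4.1 | unrestricted | $\Delta(t)$, $t<t_-$ | $\asymp(\log1/\eta)^{1-p/2}$ |
| Theorem 4.1 | unrestricted | $\Delta(t)$, $t_-\le t\le t_+$ | $\infty$ |
| Theorem 4.1 | unrestricted | $\Delta(t)$, $t>t_+$ | $\asymp(\log\log1/\eta)^{1-p/2}$ |
| Theorem 5.1 | unrestricted | $\mathcal L_T$, $T\ge1/2$ | $\to0$ if $t_*=1/2$ and $p\ge3$; otherwise $\infty$ |

## 2 Setting and the source gap

Let $(X_0,X_1)\sim\pi$ be any Borel coupling on $\mathbb R^d\times\mathbb R^d$. Put $S=X_0$, $U=X_1-X_0$ and $M_p=\mathbb E|U|^p$, and assume $M_2<\infty$. We normalize Han's noise level to $2\varepsilon=1$. Other levels follow on replacing $U$ by $U/\sqrt{2\varepsilon}$ and $\Delta$ by $\Delta/(2\varepsilon)$.

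For an independent Brownian motion $W$, set
$$
X_t=S+tU+W_t-tW_1,\qquad \sigma_t^2=t(1-t),\qquad D_t=\frac{X_1-X_t}{1-t}.
$$
The residual $D_t$ is square integrable for $t<1$. The two drifts and their gap are
$$
b_t=\mathbb E[D_t\mid X_t],\qquad b_t^{\rm sc}=\mathbb E[D_t\mid X_t,S],\qquad \Delta(t)=\mathbb E|b_t^{\rm sc}-b_t|^2 .
$$

On a grid $0=t_0<\dots<t_N=T<1$, let $R_N$ be the law of $(X_{t_k})_k$. Let $P_N^\star$ be the Markov chain with the same initial law and adjacent kernels. The following is a grid version, under $M_2<\infty$, of the formula of Shi et al. (2023).

**Proposition 2.1 (Projection loss).** *For every such grid,*
$$
D_{\rm KL}(R_N\|P_N^\star)\le\mathcal L_T:=\frac12\int_0^T\Delta(t)\,dt,
$$
*and the left side tends to $\mathcal L_T$ as the mesh tends to zero.*

Fix a test time $t_*\in(0,1)$, an exponent $p\ge2$ and a bound $M>0$. Call $\pi$ *admissible* if $M_p\le M$ and $\Delta(t_*)\le\eta$. Taking suprema over admissible couplings in dimension $d$, define
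$$
\omega_d(t,\eta)=\sup_\pi\Delta(t),\qquad \ell_d(T,\eta)=\sup_\pi\mathcal L_T .
$$
The symbol $\asymp$ denotes two-sided bounds for all small $\eta$, with positive constants depending on the fixed parameters.

## 3 Stability in fixed dimension

Write $\mathcal T_L=\mathbb E[|U|^2;|U|>L]$.

**Theorem 3.1 (Displacement tail modulus).** *Fix $t_*,T\in(0,1)$. There is $C=C(t_*,T)$ such that, for every $d$, every coupling with $M_2<\infty$ and every $L\ge\sqrt d$,*
$$
\Delta(t_*)\le e^{-CL^2}\quad\Longrightarrow\quad \sup_{0\le t\le T}\Delta(t)\le C\bigl(\mathcal T_L+e^{-L^2}\bigr). \tag{1}
$$
*For fixed $d$, $p\ge2$ and $t\in(0,1)\setminus\{t_*\}$,*
$$
\omega_d(t,\eta)\asymp\ell_d(T,\eta)\asymp(\log1/\eta)^{1-p/2}. \tag{2}
$$

Thus a second moment gives the exact criterion but no uniform stability, while any higher moment gives stability. For sub-Gaussian displacements, (1) gives a power of $\eta$.

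**Corollary 3.2 (Joint-law guarantee from one time).** *Let $(Y_k)$ be the current-state Euler sampler on the uniform grid, started from the true source. Let $\mathcal E=\sum_k\frac TN\mathbb E|\widehat b_k(X_{t_k})-b_{t_k}|^2$ be its drift error. Under the hypothesis of (1),*
$$
D_{\rm KL}\bigl({\rm Law}(X_0,X_T)\,\|\,{\rm Law}(Y_0,Y_N)\bigr)\le\frac{\mathcal E}2+C\Bigl(\frac{M_2+d}N+\mathcal T_L+e^{-L^2}\Bigr).
$$

Indeed, Han (2026, Section 5) bounds the left side by $\frac12\{\mathcal E+\sum_k\frac TN\Delta(t_k)\}+C_T(M_2+d)/N$, and (1) bounds each $\Delta(t_k)$.

### 3.1 Resampled sources and the proof

Given $X_t$, draw a second source $S'$ from the posterior. The gap is small if $S'$ is close to $S$ and the two sources predict nearly the same future. In fixed dimension, closeness follows from the displacement tail.

The predictions are logarithmic gradients of space-time harmonic functions $h^S$ and $h^{S'}$. A small gap and the Poincaré inequality make these functions nearly proportional at $t_*$. Local deconvolution carries the proportionality to a time $u>T$ on a ball of radius of order $L$, at a cost $e^{CL^2}$. For every $t\le T$, the two transition laws to time $u$ then nearly agree, except on paths that leave the ball.

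## 4 Three dimension-free scales

Put $t_-=\min(t_*,1-t_*)$ and $t_+=1-t_-$.

**Theorem 4.1 (Three scales).** *Let $p\ge2$ and $t\in(0,1)\setminus\{t_*\}$. If $t_-\le t\le t_+$, then $\sup_d\omega_d(t,\eta)=\infty$ for every $\eta>0$. Otherwise*
$$
\sup_d\omega_d(t,\eta)\asymp
\begin{cases}
(\log1/\eta)^{1-p/2},& t<t_-,\\
(\log\log1/\eta)^{1-p/2},& t>t_+.
\end{cases}\tag{3}
$$

**Why noisier times are uncontrolled.** In high dimension, distant sources can be confused. A code may be decodable at $t_*$ and undecodable at a noisier time. A very small displacement creates the same effect at equal noise. At less noisy times, the spare variance pays for an independent validation observation, which transfers a source decoder from $t_*$ to $t$.

**Why later times cost a second logarithm.** Earlier times need no deconvolution. Later times do, and deconvolution in $k$ dimensions costs $e^{Ck}$. We show that displacements of size at most $L$ are effectively confined to $k=e^{CL^2}$ dimensions.

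This loss is necessary. We construct $n$ displacement laws, of typical size $\sqrt{\log n}$, that are $e^{-cn}$-close when observed at $t_*$ and become distinguishable at a fixed multiple of that signal-to-noise ratio. The example has dimension polynomial in $\log(1/\eta)$. By contrast, (1) gives the single logarithm whenever $d\le c\log(1/\eta)$.

## 5 The midpoint and the third moment

When $t_*=1/2$ and $p>2$, Theorem 4.1 controls every other time. Its constants deteriorate as $t\to1/2$, and the time integral needs a higher moment.

**Theorem 5.1 (Dimension-free control of the projection loss).** *Let $p\ge2$ and $1/2\le T<1$. If $t_*=1/2$ and $p\ge3$, then*
$$
\lim_{\eta\downarrow0}\ \sup_d\ell_d(T,\eta)=0.
$$
*In every other case, $\sup_d\ell_d(T,\eta)=\infty$ for all $\eta>0$.*

The exponent comes from a short window beside the midpoint. Displacements of size $r$ can cause source confusion at distance nearly $r^2$ during a time of order nearly $1/r$. Their contribution to the loss is then nearly $r^3$ times their probability.

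## 6 Discussion

A small gap certifies that the interpolant is close to its Markov projection. It does not certify closeness in relative entropy to the Schrödinger coupling with the same marginals. For example, take $S\sim N(0,R^2I_2)$ and $X_1=OS+Z$, where $O$ is rotation by angle $1/R$ and $Z$ is standard Gaussian. Then $b_t^{\rm sc}=(O-I)S$, and the predictor $(O-I)X_t$ gives $\Delta(t)\le C/R^2$. The Schrödinger coupling is $X_1=S+Z$, and the relative entropy to it tends to one.

Theorem 5.1 identifies the stable cases but not the exact order of $\sup_d\ell_d$ in those cases. Our results concern the population gap and do not address its estimation from data.

## A Notation and proof guide

| Symbol | Meaning |
|---|---|
| $\mu(ds)\nu_s(dy)$ | Disintegration of $\pi$ into source and target |
| $k_t$, $\varphi_v$ | Heat kernel; density of $N(0,vI)$ |
| $\lambda_t$; $\lambda_*,\sigma_*$ | $t/(1-t)$; values of $\lambda_t,\sigma_t$ at $t_*$ |
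| $Z,G,G_j$ | Independent standard Gaussian vectors |
| $S',U',X'$ | Copy of the bridge, conditionally independent given $X_t$ |
| $\alpha$ | $\mathbb P(\lvert U\rvert>L)$, for a cutoff $L\ge1$ |

Constants $c,C$ may change between lines. They never depend on the dimension, the coupling, $L$ or $\eta$. Throughout, $\Delta(t_*)\le\eta\le1$.

Appendix B contains the common tools and proves Proposition 2.1. Appendix C proves the upper bounds of Theorem 3.1. Appendices D and E prove those of Theorems 4.1 and 5.1. Appendix F proves all lower bounds.

## B Conditional kernels and resampled sources

### B.1 Proof of Proposition 2.1

Han (2026, Section 4) shows that $D_{\rm KL}(R_N\|P_N^\star)=\sum_kI(X_{t_{k+1}};S\mid X_{t_k})$. Given its two ends, the segment $X_{[t_k,t_{k+1}]}$ is a Brownian bridge independent of $S$. It may therefore replace $X_{t_{k+1}}$ in each term.

In the filtration enlarged by the endpoints, $dX_t=D_t\,dt+dB_t$ for a Brownian motion $B$, and $\mathbb E\int_0^T|D_t|^2dt<\infty$. We use the innovations formula (Kadota et al., 1971). For a $\sigma$-field $\mathcal F$ known at time $t_k$, the mean conditional relative entropy of the segment's increments to Wiener measure is $\frac12\int\mathbb E|\mathbb E[D_t\mid\mathcal F,X_{[t_k,t]}]|^2dt$. Subtracting the cases $\mathcal F=\sigma(S,X_{t_k})$ and $\mathcal F=\sigma(X_{t_k})$ gives
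$$
I(X_{t_{k+1}};S\mid X_{t_k})=\frac12\int_{t_k}^{t_{k+1}}\mathbb E\bigl|b_t^{\rm sc}-\mathbb E[D_t\mid X_{t_k},X_t]\bigr|^2dt .
$$
The integrand is at most $\Delta(t)\le M_2+d\lambda_T$.

Given $(S,X_1,X_t)$ and $r<t$, the variable $(X_r-X_t)/\sqrt{t-r}$ has law $N(\sqrt{t-r}\,(S-X_t)/t,(r/t)I)$. This tends to $N(0,I)$ in total variation as $r\uparrow t$. After truncating $D_t$, it follows that $\mathbb E[D_t\mid X_r,X_t]\to b_t$ in $L^2$. Dominated convergence proves the limit. ∎

### B.2 Proportionality at the test time

Define
$$
h_t^s(x)=\int\frac{k_{1-t}(x,y)}{k_1(s,y)}\,\nu_s(dy).
$$
By Bayes' formula, $X_t$ has density $k_t(s,\cdot)h_t^s$ given $S=s$, and $b_t^{\rm sc}=\nabla\log h_t^S(X_t)$. For $t<u<1$, the law of $X_u$ given $(S,X_t)=(s,x)$ is
$$
P_x^s(dz)=k_{u-t}(x,z)\,h_u^s(z)\,dz/h_t^s(x).
$$
Completing squares gives
$$
k_t(0,x)h_t^s(x)=\varphi_{\sigma_t^2}(x)\,F^s_{\lambda_t}\Bigl(\frac x{1-t}\Bigr),\qquad
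F_\lambda^s(w)=e^{|s|^2/2}\!\int e^{(w-s)\cdot y-\lambda|y|^2/2}\nu_s(dy). \tag{4}
$$
If $x=\sigma_tZ$, then $x/(1-t)=\sqrt{\lambda_t}Z$.

**Lemma B.1 (Gaussian shifts).** *Let $\gamma$ be a Gaussian density and $q$ a subprobability mixture of its translates. Measure translations in the Mahalanobis norm of $\gamma$. If all have length at most $K$, then $\|q/\gamma\|_{L^6(\gamma)}\le e^{3K^2}$. If those of length at most $K$ have mass at least $1/2$, then*
$$
\|\gamma/q\|_{L^6(\gamma)}\le2e^{4K^2},\qquad -\log2-K^2/2\le\int\gamma\log(q/\gamma)\le0 .
$$

*Proof.* Standardize $\gamma$. A translate has likelihood ratio $e^{v\cdot Z-|v|^2/2}$, of $L^6$ norm $e^{5|v|^2/2}$, so Minkowski's inequality proves the first claim. In the second case, Jensen's inequality gives $q/\gamma\ge\frac12e^{\bar v\cdot Z-K^2/2}$ with $|\bar v|\le K$, and $\int\gamma\log(q/\gamma)\le\log\int q\le0$. ∎

Put $\delta(s)=\mathbb E[|b^{\rm sc}_{t_*}-b_{t_*}|^2\mid S=s]$, and define
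$$
\mathcal G=\{s:\delta(s)\le\sqrt\eta,\ \nu_s(|y-s|\le L)\ge\tfrac12\},\qquad
\mathcal A_K=\{S,S'\in\mathcal G,\ |S-S'|\le K\}.
$$
Markov's inequality gives
$$
\mu(\mathcal G^c)\le\sqrt\eta+2\alpha. \tag{5}
$$
For $s,s'\in\mathcal G$, set
$$
\log\theta(s,s')=\mathbb E\log\frac{h^s_{t_*}}{h^{s'}_{t_*}}\Bigl(\frac{s+s'}2+\sigma_*Z\Bigr),\qquad
\phi_u^{s,s'}=\log\frac{\theta(s,s')h_u^{s'}}{h_u^s}.
$$
Then $\theta(s,s')\theta(s',s)=1$.

**Lemma B.2 (Approximate proportionality).** *If $s,s'\in\mathcal G$, $K\ge L$ and $|s-s'|\le K$, then*
$$
\theta(s,s')\le e^{CK^2},\qquad \mathbb E\bigl[1\wedge|\phi_{t_*}^{s,s'}(s+\sigma_*Z)|\bigr]\le e^{CK^2}\eta^{1/8},
$$
*where $C$ depends only on $t_*$.*

*Proof.* Let $\gamma=N((s+s')/2,\sigma_*^2I)$ and $q_a=k_{t_*}(a,\cdot)h^a_{t_*}$ for $a\in\{s,s'\}$. By symmetry, $\int\gamma\log k_{t_*}(a,\cdot)$ is the same for both $a$. Hence $\log\theta=\int\gamma\log(q_s/q_{s'})$, and Lemma B.1 gives the first bound. With Cauchy–Schwarz it also gives
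$$
\int\gamma\,|\nabla\log h^a_{t_*}-b_{t_*}|\le\Bigl(\delta(a)\int\gamma^2/q_a\Bigr)^{1/2}\le e^{CK^2}\eta^{1/4}.
$$
The function $\phi=\phi_{t_*}^{s,s'}$ has $\gamma$-mean zero. The Gaussian inequality $\mathbb E|f(Z)-\mathbb Ef(Z)|\le\sqrt{\pi/2}\,\mathbb E|\nabla f(Z)|$ (Pisier, 1986) therefore yields $\int\gamma|\phi|\le e^{CK^2}\eta^{1/4}$. Move the mean of $\gamma$ to $s$ by Cauchy–Schwarz, using $(1\wedge|\phi|)^2\le|\phi|$. ∎

### B.3 From transition laws to the gap

Fix $u\in(t,1)$, and let $\mathsf V$ be the total variation distance between $P^S_{X_t}$ and $P^{S'}_{X_t}$. With $m=S+\mathbb E[U\mid S,X_t]$ and its primed copy $m'$, conditional independence gives
$$
2(1-t)^2\Delta(t)=\mathbb E|m-m'|^2 . \tag{6}
$$

**Lemma B.3 (Resampling bound).** *For $K\ge L$,*
$$
\Delta(t)\le C\Bigl\{\mathbb E[|S-S'|^2;|S-S'|>K]+K^2\bigl(\mathbb E[\mathsf V;\mathcal A_K]+\sqrt\eta+\alpha\bigr)+\mathcal T_L+e^{-L^2}\Bigr\},
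$$
*where $C$ depends only on a lower bound for $u-t$.*

*Proof.* Let $\xi=\mathbb E[(|U|-L)_+\mid S,X_t]$, so that $\mathbb E\xi^2\le\mathcal T_L$. If $|S-S'|>K$, then $|m-m'|\le3|S-S'|+\xi+\xi'$.

Otherwise condition on $(S,S',X_t)=(s,s',x)$. Let $v$ be a unit vector along $m-m'$, and put
$$
f(z)=v\cdot\Bigl(x-s+\frac{1-t}{u-t}(z-x)\Bigr).
$$
Under $P_x^s$, this equals $v\cdot(X_1-s)$ plus a centered Gaussian of variance at most $1/(u-t)$. Under $P_x^{s'}$ the same holds with $X_1'$. The two means thus differ by $|m-m'|$. Clipping $f$ at level $K+L+2L/\sqrt{u-t}$ gives
$$
|m-m'|\le CK\mathsf V+\xi+\xi'+Ce^{-L^2}.
$$
Square, and use $\mathsf V\le1$, (5) and (6). ∎

One-sided comparisons will suffice. The ratio $\Theta=\theta(S,S')h_t^{S'}(X_t)/h_t^S(X_t)$ is inverted when the sources are exchanged. By exchangeability,
$$
\mathbb E[\mathsf V;\mathcal A_K]\le2\,\mathbb E[\mathsf V;\mathcal A_K,\Theta\ge1]. \tag{7}
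$$
When $\Theta\ge1$, we have $P_x^{s'}\le\Theta P_x^{s'}=e^{\phi}P_x^s$ with $\phi=\phi_u^{s,s'}$. Hence $\mathsf V\le\int(1-e^{-\phi})_+\,dP_x^{s'}$, and
$$
\mathbb E[\mathsf V;\mathcal A_K]\le2\,\mathbb E\bigl[1\wedge|\phi_u^{S,S'}(X_u')|;\mathcal A_K\bigr]. \tag{8}
$$

## C Local deconvolution and the tail modulus

**Lemma C.1 (Local deconvolution).** *Fix $\lambda>\lambda_*$ and $A\ge1$. There is $C$ with the following property. Let $R^2\ge k\ge1$. For $i=0,1$, let $\beta_i$ be a positive measure on $\mathbb R^k$ of mass at most $e^{AR^2}$, let $|s_i|\le AR$, and put*
$$
F_a^i(w)=\int e^{(w-s_i)\cdot y-a|y|^2/2}\beta_i(dy).
$$
*If $\zeta:=\mathbb E[1\wedge|\log(F^0_{\lambda_*}/F^1_{\lambda_*})(\sqrt{\lambda_*}Z)|]\le e^{-CR^2}$, then*
$$
|F_\lambda^0(w)-F_\lambda^1(w)|\le e^{-AR^2}\qquad(|w|\le AR).
$$

*Proof.* Let $v=\lambda_*/16$ and $V=\sqrt vZ$. The density of $V$ is at most $4^k$ times that of $\sqrt{\lambda_*}Z$. Also
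$$
F_a^i(w)\le\exp\{AR^2+(|w|^2+A^2R^2)/a\}, \tag{9}
$$
and $\mathbb Ee^{4|V|^2/\lambda_*}=2^{k/2}$. Put $H=F^0_{\lambda_*}-F^1_{\lambda_*}$. Since $|a-b|\le(a+b)(1\wedge|\log(a/b)|)$, Hölder's inequality gives $\|H(V)\|_2\le e^{C_1R^2}\zeta^{1/4}$.

The function $B=F^0_{\lambda_*-v}-F^1_{\lambda_*-v}$ is entire. Gaussian integration gives, for $z\in\mathbb C^k$,
$$
B(z)=\mathbb E\bigl[H(V)e^{z\cdot V/v-z\cdot z/(2v)}\bigr],\qquad |B(z)|\le\|H(V)\|_2\,e^{|z|^2/(2v)}.
$$
By (9), also $|B(z)|\le e^{C_1R^2}$ whenever $|\operatorname{Re}z|\le AR$. Finally,
$$
F_\lambda^0(w)-F^1_\lambda(w)=\mathbb E\,B\bigl(w+i\sqrt{\lambda-\lambda_*+v}\,G\bigr).
$$
Choose $C_2$ so that, by the second bound on $B$, the event $|G|>C_2R$ contributes at most $\frac12e^{-AR^2}$. Its complement contributes at most $e^{C_3R^2}\zeta^{1/4}$ by the first bound. Take $C$ large. ∎

**Proof of (1).** Fix $u\in(\max(T,t_*),1)$, and take $K=10L$ and $\eta=e^{-CL^2}$. Since $L^2\ge d$, we have $\mathbb P(|Z|>L+x)\le e^{-x^2/2}$. At each time $r$, $|X_r-S|\le|U|+|Z|$ for a standard Gaussian $Z$. As $|S-S'|\le|X_t-S|+|X_t-S'|$, it follows that
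$$
\mathbb P(|X_u'-S'|>5L)\le\alpha+e^{-4L^2},\qquad
\mathbb E[|S-S'|^2;|S-S'|>K]\le C(\mathcal T_L+e^{-L^2}).
$$

Take $s,s'\in\mathcal G$ with $|s-s'|\le K$, and translate $s$ to the origin. Half of $\nu_0$ lies in the ball of radius $L$. Hence $F^0_{\lambda_u}(z/(1-u))\ge e^{-C_1L^2}$ for $|z|\le15L$.

Apply Lemma C.1 to $F^0$ and $\theta(0,s')F^{s'}$, with $R=L$ and a sufficiently large $A\ge C_1+2$. Its hypotheses follow from (4) and Lemma B.2 once the constant in $\eta$ is large. We obtain
$$
|\phi_u^{s,s'}(z)|\le2e^{-2L^2}\qquad(|z-s|\le15L).
$$
Now (8) gives $\mathbb E[\mathsf V;\mathcal A_K]\le C(\alpha+e^{-2L^2})$, uniformly for $0<t\le T$. Lemma B.3 and $L^2\alpha\le\mathcal T_L$ prove (1), since $\Delta(0)=0$. ∎

The upper bounds in (2) follow from $\mathcal T_L\le ML^{2-p}$ with $L^2=C^{-1}\log(1/\eta)$.

## D Recovering the source at less noisy times

Assume $\sigma_t<\sigma_*$, and put
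$$
\tau=\sqrt{\sigma_*^2-\sigma_t^2},\qquad \chi=\max(1,|t-t_*|/\tau).
$$
If $t_*=1/2$, then $\tau=|t-1/2|$ and $\chi=1$. Let $f(x)=x+(1-t_*)b_{t_*}(x)$ and $\Xi=|f(X_{t_*})-S|$. Then
$$
\Xi\le|b^{\rm sc}_{t_*}-b_{t_*}|+|\mathbb E[U\mid S,X_{t_*}]|. \tag{10}
$$
The first term has second moment at most $\eta$, and the second has $p$th moment at most $M_p$.

**Lemma D.1 (Transfer of a decoder).** *There is $C=C(t_*,\chi)$ such that, for all $D>0$ and $\Lambda\ge1$, with $\psi=\min\{1,(\tau|U|)^3\Lambda^{-3/2}\}$,*
$$
\mathbb P(|S-S'|>CD)\le2e^\Lambda\mathbb P(\Xi>D)+C\,\mathbb E\psi, \tag{11}
$$
$$
\mathbb P(|S-S'|>CD)\le2e^\Lambda\mathbb P(\Xi>D)+C\,\mathbb E[\psi;|U|>\tau D]+2\,\mathbb P(|U|>D)+Ce^{-\tau^2D^2}. \tag{12}
$$

*Proof.* For any randomized function $\hat s$ of $X_t$, we have $\mathbb P(|S-S'|>2D)\le2\mathbb P(|\hat s-S|>D)$. It therefore suffices to construct estimators. Condition on $(S,U)$, and let $\epsilon=\mathbb P(\Xi>D\mid S,U)$.

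*Splitting the observation.* Set $a=\tau/\sqrt2$ and
$$
X^{(1)}=X_t+aG,\qquad X^{(2)}=X_t-\sigma_t^2G/a,\qquad y_j=f(X^{(1)}+aG_j).
$$
The vectors $X^{(1)}$ and $X^{(2)}$ are independent Gaussians with mean $A=S+tU$. The coordinate variance of $X^{(2)}$ is at most $\tau^{-2}$.

*One candidate.* The law of $X^{(1)}+aG_1$ is that of $X_{t_*}$, shifted by $\rho=|t-t_*||U|/\sigma_*\le C\tau|U|$ standard deviations. Splitting at likelihood ratio $e^\Lambda$ gives
$$
\mathbb P(|y_1-S|>D)\le e^\Lambda\epsilon+\mathbb P\bigl(\rho^2/2+\rho N(0,1)>\Lambda\bigr)\le e^\Lambda\epsilon+C\psi. \tag{13}
$$
This proves (11).

*A list of candidates.* For (12) we may assume $r:=\tau D\ge1$. Take $n=\lceil4e^{3\chi^2r^2}\rceil$ candidates, and suppose first that $|U|\le r$. With $v=(t_*-t)U/a$, the vector $X^{(1)}+a(G_1+v)$ has the law of $X_{t_*}$.

By Markov's inequality, outside an event of probability $2\epsilon$, the set $\mathcal B=\{g:|f(X^{(1)}+ag)-S|\le D\}$ has $N(v,I)$-measure at least $1/2$. By Cauchy–Schwarz, its $N(0,I)$-measure is then at least $\frac14e^{-|v|^2}\ge\frac14e^{-2\chi^2r^2}$. So the list has no point within $D$ of $S$ with probability at most $2\epsilon+e^{-r^2}$. If $|U|>r$, we bound this probability by (13).

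*Selection.* Let $\hat s$ be the candidate nearest to $X^{(2)}$. The list is independent of $X^{(2)}$. By a union bound, outside an event of probability $e^{-r^2}$,
$$
(X^{(2)}-A)\cdot(y_i-y_j)\le CD\,|y_i-y_j|\qquad(i,j\le n).
$$
Minimality then gives $|\hat s-A|^2-|y_j-A|^2\le2CD|\hat s-y_j|$, and hence $|\hat s-A|\le|y_j-A|+2CD$ for every $j$. If some candidate is within $D$ of $S$ and $|U|\le D$, then $|\hat s-S|\le CD$. Averaging over $(S,U)$ proves (12). ∎

For fixed $t$, integrate (12) with $\Lambda=1$, using $\psi\le1$ and (10). Every admissible coupling satisfies
$$
\mathbb E[|S-S'|^2;|S-S'|>L]\le C(\eta+L^{2-p}). \tag{14}
$$
Lemma B.3 with $K=L$ therefore gives
$$
\Delta(t)\le C\bigl\{L^{2-p}+L^2\sqrt\eta+L^2\,\mathbb E[\mathsf V;\mathcal A_L]\bigr\}. \tag{15}
$$

## E Proofs of the dimension-free upper bounds

### E.1 Decoupling and earlier times

Let $\mathcal N_s=\{s'\in\mathcal G:|s'-s|\le L\}$. For $\mu$-almost every $s\in\mathcal G$ this set has positive mass, and we put $\mu_s=\mu(\cdot\mid\mathcal N_s)$. A bar denotes restriction to displacements of size at most $L$. For example, $\bar h_u^s$ is defined by integrating over $|y-s|\le L$.

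**Lemma E.1 (Decoupling).** *Fix $0<t<u<1$. For Borel $g$ with values in $[0,1]$,*
$$
\mathbb E[g(S,S',X_u');\mathcal A_L]\le2\alpha+e^{CL^2}\sup_s\Bigl(\int\mathbb E\,g(s,s',s+\sigma_uZ)\,\mu_s(ds')\Bigr)^{1/2}.
$$

*Proof.* Discard the event $\max(|U|,|U'|)>L$, which has probability at most $2\alpha$. On the rest of $\mathcal A_L$, the law of $(S,S',X_t,X'_u)$ is
$$
\mu(ds)\,\mu(ds')\,\bar p^s(x)\,\bar p^{s'}(x,z)\,\rho_t(x)^{-1}dx\,dz .
$$
Here $p^s(x)$ and $p^s(x,z)$ are the densities of $X_t$ and $(X_t,X_u)$ given $S=s$, and $\rho_t$ is the density of $X_t$.

Let $\gamma^s$ denote the corresponding densities for the bridge from $s$ to $s$. Relative to $\mu(ds)\mu_s(ds')\gamma^s(x,z)\,dx\,dz$, the displayed law has density
$$
\frac{\bar p^s(x)}{\gamma^s(x)}\cdot\frac{\bar p^{s'}(x,z)}{\gamma^s(x,z)}\cdot\frac{\mu(\mathcal N_s)\gamma^s(x)}{\rho_t(x)} .
$$
Since $\rho_t\ge\mu(\mathcal N_s)\int\bar p^{s''}\mu_s(ds'')$, Lemma B.1 bounds each factor by $e^{CL^2}$ in $L^6(\gamma^s)$. Apply Hölder's inequality and $g^2\le g$. ∎

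If $t<t_-$, take $u=t_*$. Then (8) and Lemmas E.1 and B.2 give
$$
\mathbb E[\mathsf V;\mathcal A_L]\le4\alpha+e^{CL^2}\eta^{1/16}.
$$
Taking $L^2=c\log(1/\eta)$ in (15) proves the first upper bound in (3).

### E.2 A common majorant and later times

Let $t>t_+$ and $u=(1+t)/2$. Comparing two sources at time $u$ incurs an error of order $\alpha$ from large displacements, and Lemma E.1 would multiply this error by $e^{CL^2}$. We avoid that factor by dominating many nearby sources at once.

**Lemma E.2 (Common majorant).** *For each $A$ there is $C$ with the following property. Suppose $L\ge C$, $\eta\le\exp(-e^{CL^2})$ and $N\le e^{AL^2}$. Then, for $s_0\in\mathcal G$ and $s_1,\dots,s_N\in\mathcal N_{s_0}$,*
$$
\int k_u(s_0,z)\max_{0\le j\le N}\theta(s_0,s_j)\,\bar h_u^{s_j}(z)\,dz\le1+e^{-L^2}. \tag{16}
$$

*Proof.* Translate $s_0$ to the origin and write $\lambda=\lambda_u$. Put $\beta_j=\theta(0,s_j)e^{|s_j|^2/2}\nu_{s_j}$. By Lemma B.2 these measures have mass at most $e^{CL^2}$, and $\beta_0$ has mass one.

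*Choosing a subspace.* Each matrix $\Sigma_j=\int yy^\top\bar\nu_{s_j}(dy)$ has trace at most $4L^2$. Let $n=\lceil e^{A'L^2}\rceil$, with $A'$ to be chosen. Let $E$ be spanned by all the $s_j$ and the top $\min(n,d)$ eigenvectors of every $\Sigma_j$. Then $\dim E\le R^2:=(N+1)(n+1)$. The compression of $\Sigma_j$ to $E^\perp$ has operator norm at most $4L^2/n$, hence Frobenius norm at most $4L^2/\sqrt n$.

Write $y=y_E+y_\perp$. For $0\le a\le\lambda$, define
$$
\Gamma_a^j=\int\exp\Bigl\{(\sqrt\lambda Z_E-s_j)\cdot y_E-\tfrac\lambda2|y_E|^2+\sqrt a\,Z_\perp\cdot y_\perp-\tfrac a2|y_\perp|^2\Bigr\}\beta_j(dy).
$$
By (4), the left side of (16) is $\mathbb E\max_j\bar\Gamma_\lambda^j$. Gaussian integration gives $\|\bar\Gamma_a^j\|_2\le e^{CL^2}$ and
$$
\mathbb E(\bar\Gamma_a^j-\bar\Gamma_0^j)^2=\iint e^{\lambda y_E\cdot y_E'-s_j\cdot(y+y')}\bigl(e^{ay_\perp\cdot y_\perp'}-1\bigr)\,d\bar\beta_j\,d\bar\beta_j\le e^{CL^2}n^{-1/2}. \tag{17}
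$$
The inequality holds because $\iint(y_\perp\cdot y'_\perp)^2d\bar\nu_{s_j}d\bar\nu_{s_j}$ is the squared Frobenius norm bounded above.

*Deconvolving inside the subspace.* Freeze $Z_\perp$. Multiply $\beta_j$ by $\exp(\sqrt{\lambda_*}Z_\perp\cdot y_\perp-\lambda_*|y_\perp|^2/2)$ and project it to $E$. The resulting measure has expected mass at most $e^{CL^2}$. In the notation of Lemma C.1, its transform at parameter $\lambda_*$ is
$$
w\mapsto\theta(0,s_j)F^{s_j}_{\lambda_*}(w+\sqrt{\lambda_*}Z_\perp).
$$
Its transform at parameter $\lambda$, evaluated at $\sqrt\lambda Z_E$, is $\Gamma^j_{\lambda_*}$.

Use Lemma C.1 with $\max(1,3\sqrt\lambda)$ as its parameter $A$. By Markov's inequality and Lemma B.2, its hypotheses hold for all pairs $(0,j)$, and $|Z_E|\le3R$, outside an event of probability at most
$$
(N+1)e^{CL^2}\bigl(e^{-R^2}+\eta^{1/8}e^{CR^2}\bigr)+e^{-2R^2}\le e^{-R^2/2}.
$$
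Here the constant in the statement is chosen after $A'$. Off this event,
$$
\max_j\bar\Gamma^j_{\lambda_*}\le\max_j\Gamma^j_{\lambda_*}\le\Gamma^0_{\lambda_*}+e^{-R^2}.
$$
Since $\mathbb E\Gamma^0_{\lambda_*}=1$, Cauchy–Schwarz on the exceptional event and (17) at $a=\lambda_*,\lambda$ yield
$$
\mathbb E\max_j\bar\Gamma_\lambda^j\le1+e^{-R^2}+(N+1)e^{CL^2}\bigl(e^{-R^2/4}+n^{-1/4}\bigr).
$$
The constant in this display does not depend on $A'$. Taking $A'$ large proves (16). ∎

We now bound $\mathbb E[\mathsf V;\mathcal A_L]$. Take $N=\lfloor e^{AL^2}\rfloor$ and define the Borel functions
$$
q^s(z)=\inf\bigl\{a\ge0:\mu_s\{s':\theta(s,s')\bar h_u^{s'}(z)>a\}\le1/N\bigr\},\qquad H^s=\max(q^s,\bar h_u^s).
$$
For independent $s_1,\dots,s_N\sim\mu_s$, the maximum in (16) is at least $q^s(z)$ with probability at least $1-(1-1/N)^N\ge1/2$. It is always at least $\bar h_u^s(z)$. Averaging (16) therefore gives
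$$
\int k_u(s,z)(H^s-\bar h_u^s)(z)\,dz\le2\bigl\{\mathbb P(|U|>L\mid S=s)+e^{-L^2}\bigr\}. \tag{18}
$$

On $\mathcal A_L\cap\{\Theta\ge1\}$, remove from $P_x^{s'}$ the paths with $|U'|>L$ and those with $\theta(s,s')\bar h_u^{s'}(X_u')>H^s(X'_u)$. By Lemma E.1 and the definition of $q^s$, the expected removed mass is at most $3\alpha+e^{CL^2}N^{-1/2}$. Since $\Theta\ge1$, what remains is bounded by
$$
\frac{k_{u-t}(x,z)H^s(z)}{h_t^s(x)}\,dz\le P_x^s(dz)+\frac{k_{u-t}(x,z)(H^s-\bar h_u^s)(z)}{h_t^s(x)}\,dz .
$$
The last term does not involve $s'$. Its mass, averaged over the law $k_t(s,x)h_t^s(x)\,dx$ of $X_t$ given $S=s$, is the left side of (18).

For large $A$, (7) thus gives $\mathbb E[\mathsf V;\mathcal A_L]\le C(\alpha+e^{-L^2})$. Taking $L^2=c\log\log(1/\eta)$ in (15) proves the second upper bound in (3). ∎

### E.3 Integrability near the midpoint

Let $t_*=1/2$ and $p\ge3$. Then $M_3$ is bounded, and the constants of Lemma D.1 do not depend on $t$.

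Integrate against $D\,dD$, using (11) for $D\le\tau^{-4/3}$ and (12) otherwise. In the first range, the $\psi$ term contributes at most $C\tau^{-8/3}\mathbb E\psi\le CM_3$. In the second range $\tau^2D^2\ge\sqrt D$, and the $\psi$ term contributes at most $C\tau^{-2}\mathbb E[|U|^2\psi]$. With (6), (10) and $\psi\le\min(1,\tau^2|U|^2/\Lambda)$, we obtain
$$
\Delta(t)\le Ce^\Lambda+C\,\mathbb E\min\Bigl\{\frac{|U|^2}{\tau^2},\frac{|U|^4}\Lambda\Bigr\}\qquad(0<t\le T,\ t\ne\tfrac12).
$$
The integral of the minimum over $\tau>0$ is $2|U|^3/\sqrt\Lambda$. Hence
$$
\int_0^T(\Delta(t)-Ce^\Lambda)_+\,dt\le C/\sqrt\Lambda .
$$

Take any sequence of admissible couplings, in any dimensions, with $\eta\to0$. By (3), $\Delta(t)\to0$ for each $t$. Dominated convergence for $\min(\Delta,Ce^\Lambda)$ gives $\limsup\mathcal L_T\le C/\sqrt\Lambda$. Letting $\Lambda\to\infty$ proves the first part of Theorem 5.1. ∎

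## F Proofs of the lower bounds

Symbols introduced in each example are local to it.

**Lemma F.1 (Dilution).** *Let $\pi$ have a bounded source, $\Delta_\pi(t_*)<\eta$ and $M_p\le Cr^p$ with $r\ge1$. Some admissible coupling has $\Delta(t)\ge cr^{-p}\Delta_\pi(t)$ for all $t$.*

*Proof.* Take $w\pi+(1-w)\delta_{(B,B)}$ with $w=cr^{-p}$ and $B$ outside the source support. Its moment is $wM_p\le M$. The formula $\Delta(t)=\min_f\mathbb E|b_t^{\rm sc}-f(X_t)|^2$ gives $\Delta(t)\ge w\Delta_\pi(t)$. At $t_*$, use
$$
f(x)=b^\pi_{t_*}(x)\mathbf 1_{|x|\le K}+\frac{B-x}{1-t_*}\mathbf 1_{|x-B|\le K}.
$$
This is bounded uniformly in $B$, since $b^\pi_{t_*}$ is continuous. As $|B|\to\infty$ and then $K\to\infty$, its error tends to $w\Delta_\pi(t_*)<\eta$. ∎

### F.1 Crossing intervals

Work in one coordinate, with both endpoints zero in the others. Fix $t_0\in(0,1)\setminus\{t_*\}$ and put $a=\frac12\min(t_0,|t_0-t_*|)$. Let $\xi$ be a fair sign and let $V$ be independent and uniform on $[-ar,ar]$. Set
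$$
S=V-\xi t_0r,\qquad U=\xi r+Z .
$$
Then $X_t=V+\xi(t-t_0)r+B_t$ for an independent Brownian motion $B$. The source determines $\xi$, so $b_t^{\rm sc}=\xi r$ and $\Delta(t)=r^2\,\mathbb E\operatorname{Var}(\xi\mid X_t)$.

Predicting $\xi$ from the sign of $X_{t_*}$ gives $\Delta(t_*)\le4r^2e^{-a^2r^2/2}$. If $|t-t_0|\le a/2$, the two uniform laws of $X_t-B_t$ given $\xi$ share at least half their mass. Hence $\Delta(t)\ge r^2/2$ for these $t$.

Take $r^2=C\log(1/\eta)$ and dilute. The choice $t_0=t$ proves the lower bound for $\omega_d$ in (2), and hence the first lower bound in (3). Any choice $t_0<T$ proves the lower bound for $\ell_d$.

### F.2 Orthogonal signals

Let $I$ be uniform on $\{1,\dots,m\}$ and put $b=\sqrt{2\log m}$. Let $\mathsf e(\beta)$ be the minimum mean-square error of the basis vector $e_I$ given $\beta e_I+Z$. For large $m$,
$$
\mathsf e(b+x)\le4e^{-x^2/8}\quad(x\ge0),\qquad \mathsf e(\beta)\ge1/4\quad(0<\beta\le b). \tag{19}
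$$
For the first bound, select the largest coordinate. This errs with probability at most $\mathbb P(Z_1<-x/2)+m\mathbb P(Z_1>b+x/2)\le2e^{-x^2/8}$.

For the second, let $q_i$ be the posterior weights. Then $\mathsf e=1-\mathbb E\sum q_i^2\ge1-\mathbb E\max q_i$. The right side equals $\mathbb P(\max_{i>1}Z_i>\beta+Z_1)$. It is at least $1/2-o(1)$, because $\max_{i>1}Z_i-b\to0$ in probability.

Take $S=a_0e_I$ and $U=re_I$, with $a_t=a_0+tr>0$ on $[0,1]$. Then
$$
\Delta(t)=a_1^2(1-t)^{-2}\,\mathsf e(a_t/\sigma_t).
$$
In each case below $a_1\asymp b$, and (19) gives $\Delta(t_*)\to0$ as $m\to\infty$.

**The case $t\in[t_-,t_+]$, $t\neq t_*$.** Here $\sigma_t\ge\sigma_*$. Choose $a_t=b\sigma_t$ and $r=\operatorname{sign}(t_*-t)\log b$. Then $a_{t_*}/\sigma_*\ge b+|t_*-t|\log b$, while $\Delta(t)\ge cb^2$. After dilution, the gap is at least $cb^2/\log^pb\to\infty$. This proves the infinite case of Theorem 4.1.

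**The case $t_*\ne1/2$, $T\ge1/2$.** Choose $r=0$ and $a_0=b\sigma$, where $\sigma_*<\sigma<1/2$. Then $\Delta(t)\ge cb^2$ whenever $\sigma_t\ge\sigma$, so $\mathcal L_T\to\infty$.

**The case $t_*=1/2$, $p<3$, $T\ge1/2$.** Fix $\gamma\in(1/2,1)$ with $\gamma(p-1)<1$. Choose $r=b^\gamma$, $x=r^2/(8b)$ and $a_{1/2}=(b+x)/2$. For $r/(8b)\le\tau\le r/(4b)$,
$$
2a_{1/2-\tau}=b+x-2\tau r\le b-4b\tau^2\le2b\,\sigma_{1/2-\tau}.
$$
So $\Delta\ge cb^2$ on an interval of length $r/(8b)$. After dilution, $\mathcal L_T\ge cb\,r^{1-p}\to\infty$. This completes Theorem 5.1.

### F.3 Labels hidden at the test time

Fix $t>t_*$, and define $\kappa\in(0,1)$ by $(1+\kappa)^2/(1-\kappa)^2=\lambda_t/\lambda_*$. Fix integers $j\ge2p+3$ and $a\ge20/\kappa^2$. For large $n$, put
$$
J=n^4,\qquad m=n^a,\qquad b=\sqrt{2\log m},\qquad \beta_\pm=(1\pm\kappa)b .
$$

**One block.** Let $\epsilon=m^{-1}\sum_{i\le m}e^{\beta_-Z_i-\beta_-^2/2}-1$. The terms with $Z_i>\beta_-+\kappa b/2$ contribute at most $m^{-\kappa^2/4}$ to the mean of the average. The other terms are bounded by $m^{1-\kappa}$ and have mean at most one, so their contribution has variance at most $m^{-\kappa}$. Hence
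$$
J\,\mathbb E|\epsilon|\le3Jm^{-\kappa^2/4}\le1/2. \tag{20}
$$

**Signed measures.** Consider vectors $V\in\{0,e_1,\dots,e_m\}^J\subset\mathbb R^{mJ}$, and call a nonzero block active. Under $P_\rho$, blocks are active independently with probability $\rho$, and active indices are uniform. Under $P_{\rho,I}$, the blocks in a set $I$ are forced to be active.

For $|I|=j$ and $q\in\mathbb Z_n$, define $\phi_{q,I}=0$ unless all blocks of $I$ are active. In that case put
$$
\phi_{q,I}=n\,\mathbf 1\{\text{the indices in }I\text{ sum to }q \bmod n\}-1 .
$$
With $\rho_k=k^2/n^2$ for $0\le k\le n$, define
$$
\xi_{k,q}=\binom Jj^{-1}\sum_{|I|=j}\phi_{q,I}\,P_{\rho_k,I}.
$$

Since $n$ divides $m$, the function $\phi_{q,I}$ has mean zero over any single block of $I$. So $\xi_{k,q}$ has total mass zero, and for fixed $q$ the $\phi_{q,I}$ are orthogonal in $L^2(P_\rho)$, with squared norm $\rho^j(n-1)$. For $\rho>0$ we also have $\phi_{q,I}P_{\rho,I}=\rho^{-j}\phi_{q,I}P_\rho$. Therefore the variation norm satisfies
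$$
\|\xi_{k,q}\|\le\Bigl(n\rho_k^{-j}\Big/\binom Jj\Bigr)^{1/2}\le Cn^{1/2-j}\qquad(k\ge1). \tag{21}
$$

**Probability laws.** Put $w_0=1$ and $w_k=2(-1)^k\binom{2n}{n+k}/\binom{2n}n$, so that $|w_k|\le2$. A finite difference of order $2n$ annihilates polynomials of lower degree, which gives
$$
\sum_{k=0}^nw_k\rho_k^{\,l}=0\qquad(0\le l<n). \tag{22}
$$

Let $Q$ be uniform on vectors with exactly $j$ active blocks. Then $Q_q=Q+\xi_{0,q}$ is $Q$ conditioned on index sum $q$. Let $\nu_q$ be the normalization of
$$
Q+\sum_{k=0}^nw_k\xi_{k,q}+2\sum_{k=1}^n\sum_{q'}|\xi_{k,q'}| .
$$
This measure is $Q_q$ plus a positive measure. By (21), the mass of the latter is at most $Cn^{5/2-j}$, and it does not depend on $q$. Since $|V|\le n^2$,
$$
\int|V|^p\,d\nu_q\le j^{p/2}+Cn^{2p+5/2-j}\le C. \tag{23}
$$

**Information about the label.** Let $q$ be uniform and $V\sim\nu_q$, and put $\mathcal I(x)=I(q;\sqrt xV+Z)$.

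Under $V\mapsto\beta_-V+Z$, the image of $\sum_kw_k\xi_{k,q}$ has a density relative to $N(0,I)$. This density is the average over $I$ of
$$
\Phi_{q,I}\sum_{k=0}^nw_k\prod_{i\notin I}(1+\rho_k\epsilon_i).
$$
Here the $\epsilon_i$ are independent copies of $\epsilon$. The factor $\Phi_{q,I}$ depends only on the blocks in $I$, and $\mathbb E|\Phi_{q,I}|\le2$.

By (22), all products of fewer than $n$ of the $\epsilon_i$ cancel. By (20), the density therefore has $L^1$ norm at most $2(2n+1)\sum_{l\ge n}2^{-l}$. Thus the observation densities $f_q$ are pairwise within $Cn2^{-n}$ in $L^1$. Their average $\bar f$ satisfies $|f_q-\bar f|\le n\bar f$, so
$$
\mathcal I(\beta_-^2)\le\max_q\int(f_q-\bar f)^2/\bar f\le Cn^22^{-n}. \tag{24}
$$

At amplitude $\beta_+$, threshold every coordinate at $(1+\kappa/2)b$. Under $Q_q$, this recovers $V$, and hence $q$, except with probability $Jm^{-\kappa}+jm^{-\kappa^2/4}=o(1)$. Since $\nu_q$ is within $o(1)$ of $Q_q$ in total variation, Fano's inequality gives
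$$
\mathcal I(\beta_+^2)\ge\tfrac12\log n. \tag{25}
$$

**From information to the gap.** Let $g(x)\ge0$ be the reduction in the minimum mean-square error of $V$, given $\sqrt xV+Z$, when $q$ is also revealed. For bounded inputs, the derivative in $x$ of the input–output information is half the minimum mean-square error. The derivative of that error is $-\mathbb E\|\operatorname{Cov}(V\mid\sqrt xV+Z)\|_F^2$ (Guo et al., 2005; Payaró and Palomar, 2009). Hence $g=2\mathcal I'$, and $g$ is $J^2$-Lipschitz.

Since $\beta_+^2-\beta_-^2=8\kappa a\log n$, (24) and (25) give a point $x_1\in[\beta_-^2,\beta_+^2]$ with $g(x_1)\ge c$. Put $r^2=x_1/\lambda_t\asymp\log n$. Then $x_0:=\lambda_*r^2\le\beta_-^2$. Averaging $g$ over $[x_0-h,x_0]$, with $h=2^{-n/2}$, gives
$$
g(x_0)\le2\mathcal I(\beta_-^2)/h+J^2h\le Cn^82^{-n/2}.
$$

**The coupling.** Take $U=rV$ and $S=\delta qe_1$, with $q\in\{0,\dots,n-1\}$ and $\delta>0$. The source determines $q$. As $\delta\downarrow0$, dominated convergence gives
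$$
\Delta(u)\longrightarrow(1-u)^{-2}r^2g(\lambda_ur^2)\qquad(0<u<1).
$$
For large $n$ and small $\delta$, we thus have $\Delta(t_*)<e^{-n/4}$ and $\Delta(t)\ge cr^2$. By (23), $M_p\le Cr^p$.

Choose $n=\lceil4\log(1/\eta)\rceil$ and apply Lemma F.1. In dimension $n^{a+4}$, this gives an admissible coupling with
$$
\Delta(t)\ge cr^{2-p}\ge c\,(\log\log1/\eta)^{1-p/2}.
$$
This is the second lower bound in (3), and it completes the proof of Theorem 4.1. ∎
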